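\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Error Bound for Bandlimited Field Sampling with
Location and Time Unaware Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile sensor takes noisy readings of a bounded, spatially bandlimited field
on $[0,1]$. The field obeys a linear partial differential equation with
constant coefficients, whose characteristic roots are simple and have
nonpositive real parts. The locations and times of the readings are hidden, and
come from independent renewal processes with gaps of mean $1/n$ and size
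$O(1/n)$. Salgia and Kumar bounded the mean squared error of a least squares
estimate by $O(1/n)$.

We give a short, self-contained proof of this bound in the setting of their
argument: the duration of the run is a known constant, and the estimate exists.
The proof consists of one Riemann sum limit and one covariance inequality. We
also show that the bound can fail if the duration is random and is averaged
over. For nonzero noise and large $n$, the averaged bound holds for all
admissible sampling laws exactly when an explicit polynomial has no nonnegative
zero.
\end{abstract}

\section{Introduction}

A sensor without a clock or a positioning device knows its readings and their
order, but not where or when each was taken. If it samples densely and knows
the total duration $T_0$ of its run, it can treat the readings as equally
spaced and fit a field to them by least squares. Salgia and Kumar
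\cite[Theorem~1]{SK} studied this method for bandlimited fields governed by a
linear partial differential equation (PDE). Their theorem bounds the mean
squared error by $C'/n$, where $n$ is the average sampling density.

The main result here is a short proof of that theorem, under the model of
\cite{SK} recalled in Section~\ref{sec:model}. It uses two facts. First, the
normalized least squares matrix is a Riemann sum for the Gram matrix of
finitely many exponentials, so its least eigenvalue stays away from zero.
Second, once the unordered list of gaps is given, their sum is fixed, so the
gaps are nonpositively correlated. The mean squared displacement of every
sample from the uniform grid is then at most a sum of squared gaps.

Two conventions of \cite{SK} have to be made explicit. The estimate there is
defined through a matrix inverse, which is presumed to exist. Also, the proof
there treats $T_0$ as a constant: the deterministic quantity $C_3$ in
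\cite[Eq.~(68)]{SK} depends on $T_0$, although the theorem does not list this
dependence. Theorem~\ref{thm:main} keeps both conventions, and neither can be
dropped in general. Since \cite{SK} also describes $T_0$ as variable, we treat
a random $T_0$ separately in Theorem~\ref{thm:random}. On that reading the
original statement is false for some PDEs. We determine which, and prove it for
all the others when $n$ is large. The proof of Theorem~\ref{thm:main} does not
use this supplement.

{\em Prior Art}: Sampling by mobile sensors along known paths was studied by
Unnikrishnan and Vetterli \cite{UV}. For static fields, Kumar obtained the rate
$O(1/n)$ with unknown locations, first uniformly distributed \cite{K15} and
then generated by a renewal process \cite{K17}. The only earlier proof of the
spatiotemporal bound that we know is the one in \cite{SK}. It controls the
least squares matrix by the P\'olya--Szeg\H{o} inequality, an integral estimate
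for a trace, and a quoted bound on Vandermonde condition numbers. It imports
the spatial displacement bound from \cite{K17}, and adapts the second moment
identities behind that bound to the time stamps.

We keep the estimate and the division into displacement and noise errors from
\cite{SK}. The use of exchangeability in this problem is due to Kumar
\cite{K17}. Our covariance inequality is the classical fact that sampling
without replacement has no more variance than sampling with replacement
\cite{H}. The Riemann sum limit is also standard; for nodes on the unit circle
it appears in Batenkov, Demanet, Goldman and Yomdin
\cite[Propositions~2.7 and~2.8]{BDGY}. Appendix~A borrows their device of
splitting a Vandermonde matrix into square blocks. The present argument differs
from \cite{SK} in that (i) it needs no trace estimate, condition number bound or
exact moment formula, (ii) one calculation serves for both space and time, and
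(iii) it quotes no result from the works above.

{\em Notation}: Vectors are bold, $A^H$ is the conjugate transpose of $A$, and
$j=\sqrt{-1}$. The Euclidean norm and the associated operator norm are both
written $\|\cdot\|$.

\section{Field, Distortion, Sampling and Noise Models}\label{sec:model}

\subsection{Field Model}

Let $p$ and $q$ be known polynomials, with $\deg p=m\ge1$. The field
$g(x,t)=\sum_{|k|\le b}a_k(t)e^{j2\pi kx}$ satisfies
\[
p(\partial/\partial t)\,g=q(\partial/\partial x)\,g
\quad\text{and}\quad |g|\le1 \quad\text{on } [0,1]\times[0,\infty).
\]
Each $a_k(t)$ therefore solves an ordinary differential equation with
characteristic equation $p(r)=q(j2\pi k)$. As in \cite{SK}, for each $|k|\le b$
the $m$ roots are assumed to be distinct and to satisfy $\Re r\le0$. List the
$d=m(2b+1)$ pairs of frequency and root as $(k_\nu,r_\nu)$. Then
\begin{equation}\label{field}
g(x,t)=\sum_{\nu=1}^d a_\nu\, e^{r_\nu t+j2\pi k_\nu x},
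\end{equation}
and the unknown is $\ba=[a_1,\dots,a_d]^T$.

The functions \eqref{field} form a finite-dimensional space of bounded
functions that is closed under differentiation. Differentiation is thus bounded
on it in the supremum norm. Hence the fields with $|g|\le1$ have a common
Lipschitz constant in $(x,t)$. Let $L$ be the least one. It depends only on $b$
and the PDE, and is nondecreasing in $b$.

\subsection{Distortion Criterion}

An estimate $\hat\ba$ gives a field $\hat G$ through \eqref{field}. Each Fourier
coefficient of $g(\cdot,0)$ is a sum of $m$ entries of $\ba$. By Parseval's
identity and the Cauchy--Schwarz inequality, the distortion satisfies
\begin{equation}\label{dist}
\mathcal D:=\E\int_0^1|\hat G(x,0)-g(x,0)|^2\,dx\le m\,\E\|\hat\ba-\ba\|^2 .
\end{equation}

\subsection{Sampling Model}

The spatial gaps $X_1,X_2,\dots$ and the temporal gaps $N_1,N_2,\dots$ are two
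independent i.i.d.\ sequences. Their laws are unknown but {\em admissible},
meaning that
\[
0<X_i\le\lambda/n,\qquad 0<N_i\le\mu/n,\qquad \E X_i=\E N_i=1/n,
\]
where $\lambda,\mu>1$ are constants. Sample $i$ is taken at location
$S_i=X_1+\dots+X_i$ and time $T_i=N_1+\dots+N_i$. The number of samples $M$ and
the known duration $T_0$ satisfy
\begin{equation}\label{stop}
S_M\le1<S_{M+1},\qquad T_M\le T_0<T_{M+1}.
\end{equation}
Since $1<(M+1)\lambda/n$, we have
\begin{equation}\label{M}
1/M<2\lambda/n\qquad\text{whenever } M\ge1 .
\end{equation}
In Section~\ref{sec:est}, $T_0>0$ is a fixed number and expectations are taken
given that \eqref{stop} holds, an event assumed to have positive probability.
If it holds surely, no conditioning is involved.

\subsection{Measurement Noise Model}

The readings are $g(S_i,T_i)+w_i$ for $1\le i\le M$. The $w_i$ are i.i.d.\ with
mean zero and variance $\sigma^2$, and are independent of the gaps and of
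$T_0$.

\section{Field Estimation from the Samples}\label{sec:est}

Let $\bg$ and $\bw$ be the vectors with entries $g(S_i,T_i)$ and $w_i$. Let
$\bg_0$ be the vector of values of $g$ at the grid points
$(s_i,t_i)=(i/M,\,iT_0/M)$, $1\le i\le M$. By \eqref{field}, $\bg_0=Y_0\ba$,
where
\[
(Y_0)_{i\nu}=e^{\theta_\nu i/M},\qquad \theta_\nu=r_\nu T_0+j2\pi k_\nu .
\]
The estimate of \cite{SK} is
\begin{equation}\label{est}
\hat\ba=A(\bg+\bw),\qquad A=(Y_0^HY_0)^{-1}Y_0^H .
\end{equation}
It {\em exists} when $Y_0^HY_0$ is invertible.

\begin{theorem}\label{thm:main}
Assume the model of Section~\ref{sec:model}, with $T_0$ fixed. There is a
constant $c>0$, depending only on $b$, the PDE and $T_0$, such that for every
$n$ for which the estimate \eqref{est} exists almost surely,
\[
\E\|\hat\ba-\ba\|^2\le\frac{C'}{n},\qquad
C'=\frac{L^2(\lambda+\mu T_0)+2\lambda d\sigma^2}{c}.
\]
The constant $C'$ can be taken nondecreasing in $b$, $\lambda$, $\mu$ and
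$\sigma^2$. The distortion is at most $mC'/n$.
\end{theorem}

\begin{proof}
{\em The error.} Let $\gamma_M$ be the least eigenvalue of
$\Gamma_M=Y_0^HY_0/M$. Since $AA^H=(M\Gamma_M)^{-1}$, we have
$\|A\|^2=1/(M\gamma_M)$. Since $A\bg_0=\ba$, we have
$\hat\ba-\ba=A(\bg-\bg_0)+A\bw$. Averaging over the noise alone gives
\begin{align}
\E_{\bw}\|\hat\ba-\ba\|^2
&=\|A(\bg-\bg_0)\|^2+\sigma^2\tr(AA^H)\label{exact}\\
&\le\frac1{\gamma_M}\bigg(\frac{L^2}{M}\sum_{i=1}^M
\big(|S_i-s_i|^2+|T_i-t_i|^2\big)+\frac{d\sigma^2}{M}\bigg).\label{split}
\end{align}

{\em The matrix.} The $\theta_\nu$ are distinct, since otherwise $Y_0$ would
have two equal columns for every $M$ and the estimate would never exist. The
functions $e^{\theta_\nu y}$ are therefore linearly independent on $[0,1]$, and
their Gram matrix is positive definite. The entries of $\Gamma_M$ are Riemann
sums for those of this Gram matrix:
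\[
(\Gamma_M)_{\nu\nu'}=\frac1M\sum_{i=1}^M
e^{(\bar\theta_\nu+\theta_{\nu'})i/M}\;\longrightarrow\;
\int_0^1e^{(\bar\theta_\nu+\theta_{\nu'})y}\,dy\qquad(M\to\infty).
\]
So the deterministic sequence $\gamma_1,\gamma_2,\dots$ has a positive limit,
and its nonzero terms have an infimum $c>0$. Thus $\gamma_M\ge c$ whenever the
estimate exists.

{\em The sampling points.} Condition on the information $\F$ consisting of $M$
and the two unordered lists $\{X_1,\dots,X_M\}$ and $\{N_1,\dots,N_M\}$.
Permuting either list changes neither the joint law of the gaps nor the
conditions \eqref{stop}. Given $\F$, each list is therefore in uniformly random
order. Its sum is fixed, so
\[
0=\Cov(X_1,S_M\mid\F)=\Var(X_1\mid\F)+(M-1)\Cov(X_1,X_2\mid\F).
\]
Distinct gaps are thus nonpositively correlated, and for $i\le M$,
\begin{equation}\label{var}
\E[S_i\mid\F]=\frac iM S_M,\qquad
\Var(S_i\mid\F)\le M\,\E[X_1^2\mid\F]=\sum_{l=1}^MX_l^2 .
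\end{equation}
Adding the squared bias to the variance gives
\begin{equation}\label{jitter}
\E\big[|S_i-s_i|^2\mid\F\big]\le\sum_{l=1}^MX_l^2+(1-S_M)^2\le\frac\lambda n,
\end{equation}
because the numbers $X_1,\dots,X_M,1-S_M$ lie in $[0,\lambda/n]$ and sum to
$1$. The numbers $N_1,\dots,N_M,T_0-T_M$ lie in $[0,\mu/n]$ and sum to $T_0$,
so the same argument gives $\E[|T_i-t_i|^2\mid\F]\le\mu T_0/n$.

Inserting these two bounds, $\gamma_M\ge c$ and \eqref{M} into \eqref{split}
proves $\E\|\hat\ba-\ba\|^2\le C'/n$. The distortion bound follows from
\eqref{dist}. Monotonicity is clear from the formula for $C'$, once $c$ is
replaced by its minimum over the bandwidths $0,1,\dots,b$.
\end{proof}

Since $M>n/\lambda-1$, the proof also shows that the estimate exists for all
large $n$ if and only if the $\theta_\nu$ are distinct. The distortion bound is
smaller by a factor $2b+1$ than the bound $m(2b+1)C'/n$ stated in \cite{SK}.

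\section{Random Durations and Examples}\label{sec:random}

Now let $T_0$ be any random variable satisfying \eqref{stop}, for instance
$T_0=T_M$, and take expectations without conditioning. Write
$\theta_\nu(T)=r_\nu T+j2\pi k_\nu$, and for real $T$ define
\[
\Delta(T)=\prod_{\nu<\nu'}|\theta_\nu(T)-\theta_{\nu'}(T)|^2 .
\]
This is a polynomial in $T$. It is not identically zero, because the pairs
$(k_\nu,r_\nu)$ are distinct. At its zeros, two modes of the field agree along
the sensor's nominal path.

\begin{theorem}\label{thm:random}
Assume the model of Section~\ref{sec:model}, with $T_0$ random. There are
constants $n_0$ and $C$, depending only on $b$, $\lambda$, $\mu$, $\sigma^2$ and
the PDE, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] The estimate exists whenever $\Delta(T_0)>0$, and
$\E[\Delta(T_0)\|\hat\ba-\ba\|^2;\ \Delta(T_0)>0]\le C/n$. In particular, if
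$\Delta$ has no zero in $[0,\infty)$, then
$\E\|\hat\ba-\ba\|^2\le C'/n$ with $C'=C/\min_{T\ge0}\Delta(T)$.
\item[(b)] If $\Delta$ has a zero in $[0,\infty)$ and $\sigma>0$, there are
admissible laws for which, with $T_0=T_M$, the estimate exists almost surely
but $\E\|\hat\ba-\ba\|^2=\infty$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Appendices A and B. The following examples show
the scope of the two theorems.

{\em Diffusion.} For $g_t=0.01g_{xx}$ there is one real root for each $k$, so
$\Delta\ge1$. The bound holds for large $n$, whether the duration is fixed or
random.

{\em Damped waves.} If $m\ge2$, two modes share a frequency, so $\Delta(0)=0$.
Consider $g_{tt}+3g_t=0.01g_{xx}$ with $b=3$, one of the equations simulated in
\cite{SK}. The roots are real for $|k|\le2$. For $k=\pm3$ they are
$-3/2\pm j\omega$, with $\omega^2=0.36\pi^2-9/4$. The only positive zero of
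$\Delta$ is $6\pi/\omega\approx16.5$. Theorem~\ref{thm:main} applies to every
other fixed duration, while the averaged error can be infinite.

{\em Transport.} For $g_t=-g_x$ with $b\ge1$ and $T_0=1$, every $\theta_\nu$
vanishes and the estimate never exists. No other estimate can succeed here: if
$X_i=N_i=1/n$, the fields $0$ and $\sin2\pi(x-t)$ give identical readings.

\section{Conclusions}

For a fixed duration, the $O(1/n)$ bound of Salgia and Kumar holds whenever
their estimate exists. It follows from the linear independence of exponentials
and the nonpositive correlation of exchangeable gaps with a given sum. For a
random duration, nonzero noise and large $n$, it holds for all admissible laws
exactly when $\Delta$ has no zero in $[0,\infty)$.

\section*{Appendix A}

This appendix proves Theorem~\ref{thm:random}(a). The Riemann sum limit is
replaced by a bound that is explicit in $T_0$. Put
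\[
R=\max_\nu|r_\nu|,\qquad \beta=4\pi b\lambda+2R\mu,\qquad
n_0=2\lambda d+4\beta,\qquad u=M/n .
\]
Below, $C_1$ and $C_2$ depend only on the parameters listed in the theorem.

Let $n\ge n_0$. Then $M\ge1$, so $2\lambda u>1$ by \eqref{M}. Also
$T_0<(M+1)\mu/n\le2\mu u$, and hence $|\theta_\nu|\le2\pi b+RT_0\le\beta u$.
The integer $h=\lfloor n/n_0\rfloor$ therefore satisfies
\[
dh\le M,\qquad |\theta_\nu|\,h/M\le1/4,\qquad h/M\ge1/(2n_0u).
\]

Set $z_\nu=e^{\theta_\nu h/M}$, and let $V$ be the $d\times d$ Vandermonde
matrix with entries $z_\nu^s$, $0\le s<d$. On the disc $|\zeta|\le1/4$, the
derivative of $e^\zeta$ is within $1/2$ of $1$. Thus
$|z_\nu-z_{\nu'}|\ge|\theta_\nu-\theta_{\nu'}|\,h/(2M)$, and
\[
|\det V|^2\ge\Delta(T_0)\,(4n_0u)^{-d(d-1)} .
\]
Since $|z_\nu|\le1$, we have $\|V\|\le d$. The least singular value of $V$ is
therefore at least $|\det V|/d^{\,d-1}$.

For $1\le i\le h$, the rows $i,i+h,\dots,i+(d-1)h$ of $Y_0$ form the matrix
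$V\operatorname{diag}(e^{\theta_\nu i/M})$, and the diagonal entries have
modulus at least $1/2$. These $h$ sets of rows are disjoint, so
\[
\gamma_M\ge\frac{h}{4M}\cdot\frac{|\det V|^2}{d^{\,2d-2}}
\ge\frac{\Delta(T_0)}{C_1u^{d^2-d+1}} .
\]
In particular, the estimate exists when $\Delta(T_0)>0$.

The symmetry behind \eqref{var} and \eqref{jitter} also holds for the
unconditioned law, and so does \eqref{var} for the temporal gaps. Since
$|t_i-iT_M/M|\le\mu/n$ surely,
\[
\E\big[|T_i-t_i|^2\mid\F\big]\le2\sum_{l=1}^MN_l^2+\frac{2\mu^2}{n^2}
\le\frac{4\mu^2u}{n}.
\]
Multiply \eqref{split} by $\Delta(T_0)$, insert the bound on $\gamma_M$, and
then condition on $\F$. Using $2\lambda u>1$ again, we obtain
\[
\E\big[\Delta(T_0)\|\hat\ba-\ba\|^2;\ \Delta(T_0)>0\big]
\le\frac{C_2}{n}\,\E\big[u^{d^2-d+2}\big].
\]
Finally, $X_1\le1$ and $e^{-x}\le1-x/2$ on $[0,1]$, so Markov's inequality
gives
\[
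\PP(M\ge l)=\PP(S_l\le1)\le e\,(\E e^{-X_1})^l\le e^{1-l/(2n)} .
\]
Hence $\PP(u\ge x)\le e^{1-x/2}$, and every moment of $u$ is bounded by a
constant that does not depend on $n$ or on the laws. This proves the first
bound in (a). The second follows because a polynomial that is positive on
$[0,\infty)$ has a positive minimum there.

\section*{Appendix B}

This appendix proves Theorem~\ref{thm:random}(b). Suppose that
$\theta_\nu(T^*)=\theta_{\nu'}(T^*)$, with $\nu\ne\nu'$ and $T^*\ge0$. The
exponential is $1$-Lipschitz on the closed left half-plane, so columns $\nu$
and $\nu'$ of $Y_0$ differ entrywise by at most $2R|T_0-T^*|$. Testing
$\Gamma_M$ on the difference of the two coordinate vectors gives
$\gamma_M\le2R^2|T_0-T^*|^2$. By \eqref{exact},
\begin{equation}\label{lower}
\E_{\bw}\|\hat\ba-\ba\|^2\ge\frac{\sigma^2}{M\gamma_M}
\ge\frac{\sigma^2}{2R^2M\,|T_0-T^*|^2}.
\end{equation}

The probability density $f(x)=x^{-1}(1-\log x)^{-2}$ on $(0,1)$ is at least
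$e/4$, and gives mass $1/(1-\log\epsilon)$ to $(0,\epsilon)$. Let $nX_i$ and
$nN_i$ have density $\kappa f+(1-\kappa)f_1$. Here $\kappa>0$ is small, and
$f_1$ is uniform on a short subinterval of $(0,\min\{\lambda,\mu\})$, placed so
that the mean is $1$. These laws are admissible.

Take $T_0=T_M$. It has a density and $\Delta$ has finitely many zeros, so the
estimate exists almost surely by part (a). The variable $M$ is finite,
unbounded, and independent of the temporal gaps. Choose $l>nT^*$ with
$\PP(M=l)>0$. By \eqref{lower}, it suffices to show that
$\E|T_l-T^*|^{-2}=\infty$.

If $T^*>0$, this holds because $T_l$ has a density bounded away from zero near
the point $T^*\in(0,l/n)$. If $T^*=0$, consider the event that all $l$ gaps are
below $\epsilon/n$. It gives
\[
\E\,T_l^{-2}\ge\Big(\frac{n}{l\epsilon}\Big)^2
\Big(\frac{\kappa}{1-\log\epsilon}\Big)^l\longrightarrow\infty
\qquad(\epsilon\to0).
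\]
This proves (b).

The bound \eqref{lower} also shows that the constant in Theorem~\ref{thm:main}
must depend on $T_0$ when $m\ge2$ and $\sigma>0$. Take $n$ a large integer,
$X_i=1/n$, $N_i$ as above, and $T^*=0$. Then $M=n$, and \eqref{lower} forces
$C'\ge\sigma^2/(2R^2T_0^2)$ for every small fixed $T_0$.

\end{document}
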